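# On the prior knowledge required for global convergence in output error identification

Claude

*Autonomous unpublished manuscript*

**Abstract:** The shape of the output error criterion depends on the input spectrum, and input design has been proposed as a way to remove its false local minima. This paper determines when that is possible, for the asymptotic criterion and a correctly specified model with numerator degree $m$ and denominator degree $n$. Suppose that $k$ poles of the system are known. Among inputs with a spectral density bounded away from zero, one that excludes false minima for all compatible systems exists if and only if $n\le m+2$ or $k\ge n-m-1$. The input is explicit and tolerates small errors in the known poles. With it, steepest descent supplemented by small random trials converges almost surely from every stable initial condition. Other inputs do not remove the need for prior knowledge when $n\ge m+7$. For every persistently exciting input there is then a system that no descent path through stable models reaches from an open set of initial conditions. For multisines this happens whenever $n\ge4$.

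**Keywords:** System identification, output error identification, experiment design, local minima, global convergence.

## 1. INTRODUCTION

Output error models are usually estimated by applying a descent algorithm to a nonconvex criterion. The algorithm may stop at a wrong model even with unlimited data and a correct model structure. The user chooses the input, and the input shapes the criterion, so it is natural to look for an experiment that rules out this failure.

For white noise inputs the situation is classical. Let $m$ and $n$ be the degrees of the numerator and the denominator. There are no false minima if $n\le m+1$ [Söderström and Stoica, 1982] or $n=m+2$ [Nayeri, 1988], but they can occur otherwise [Fan and Nayeri, 1989]. For rational spectra, Leblond et al. [2002] showed that uniqueness of the critical point for all systems holds only under restrictive conditions. These results concern particular classes of inputs and leave open what a designed input can achieve.

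The design problem was posed by Eckhard and Bazanella [2011]. They remove the frequencies at which a positive real condition fails, and obtain convex constraints that ensure convergence in a region around the system. The approach was developed by Eckhard et al. [2013, 2017], and a related condition underlies the analysis of Hardt et al. [2018]. It has two limitations. The admissible frequencies depend on the model, so the argument does not cover the whole stability region. The design also requires an approximation of the unknown system.

This paper has two objectives. The first is to show that every system admits an input with no false minima anywhere in the stability region. It suffices to place zeros of the spectrum at, or close to, $n-m-1$ of its poles. The second is to show that this knowledge is necessary. If $n\ge m+3$ and one pole fewer is known, even exactly, then every spectral density bounded away from zero fails for some compatible system. We also prove impossibility results for multisines and, when $n\ge m+7$, for arbitrary inputs. All the negative results hold at each fixed order.

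Section 2 states the problem. Section 3 relates false minima to the convergence of the algorithm. The input is constructed in Section 4, and the limits of input design are established in Section 5. Section 6 treats an example and Section 7 concludes.

## 2. PRELIMINARIES

Consider the single-input single-output system
$$y(t)=G_0u(t)+e(t),$$
where the noise $e$ is independent of the input $u$. Transfer functions are written in the delay variable $z=q^{-1}$. A known delay $z^d$ does not affect the criterion and is omitted. The unit circle is denoted by $\mathbb T$.

Let $\mathcal P_r$ be the real polynomials of degree at most $r$, with $\mathcal P_r=\{0\}$ for $r<0$. The reversal of $P\in\mathcal P_r$ is $\tilde P(z)=z^rP(1/z)$. Let $\mathcal S_r$ consist of the $F\in\mathcal P_r$ with $F(0)=1$ and no zeros in $|z|\le1$. This set is open and connected in its $r$ free coefficients. Its closure $\bar{\mathcal S}_r$ is compact, and the elements of the closure have no zeros in $|z|<1$.

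Fix $m\ge0$ and $n\ge1$. The stable models are
$$G=B/F,\qquad \theta=(B,F)\in\Gamma=\mathcal P_m\times\mathcal S_n ,$$
and $\bar\Gamma=\mathcal P_m\times\bar{\mathcal S}_n$. A pair in $\bar\Gamma$ is *minimal* if $\tilde B$ and $\tilde F$ are coprime. In that case the Sylvester map
$$(\Delta B,\Delta F)\mapsto F\,\Delta B-B\,\Delta F \tag{1}$$
is a bijection from $\mathcal P_m\times z\mathcal P_{n-1}$ onto $\mathcal P_{m+n}$.

A *system* is a minimal pair $\theta_*=(B_0,F_0)\in\Gamma$. It is *compatible* with $C\in\mathcal S_k$ if $F_0=CF_b$ for some $F_b\in\mathcal S_{n-k}$. Thus $C$ represents $k$ known poles.

The input is described by its spectral measure $\mu$, a finite positive measure on $\mathbb T$ invariant under conjugation. We always assume persistent excitation: the support of $\mu$ has at least $m+n+1$ points. Put $\langle f,g\rangle=\int f\bar g\,d\mu$, which is real for real rational functions, and $\|f\|^2=\langle f,f\rangle$. Up to the noise variance, the asymptotic criterion is
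$$J(\theta)=\|G_0-G\|^2=\Big\|\frac{R}{FF_0}\Big\|^2,\qquad R=B_0F-BF_0 .$$
We have $R=B_0(F-F_0)-F_0(B-B_0)$, and $|FF_0|\le4^n$ on $\mathbb T$. The bijection (1) therefore gives, in the Euclidean norm of the coefficients,
$$|\theta-\theta_*|\le K\sqrt{J(\theta)}\qquad\forall\,\theta\in\Gamma . \tag{2}$$
The same $K$ serves for all $\theta_*$ near a given minimal pair of $\bar\Gamma$. In particular, $\theta_*$ is the only global minimum.

**Definition 1.** An input is *regular* if $d\mu=\Phi(\omega)\,d\omega/2\pi$ with $\Phi$ bounded below by a positive constant.

**Definition 2.** A *false minimum* is a local minimum of $J$ in $\Gamma$ other than $\theta_*$. A *trap* is a connected component of a set $\{\theta\in\Gamma:J(\theta)<c\}$ that does not contain $\theta_*$.

A trap is open, and by (2) the cost is bounded away from zero on it. No continuous path in $\Gamma$ with nonincreasing cost can leave it. This applies to the gradient flow, and to the steepest descent algorithm
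$$\theta_{i+1}=\theta_i-\gamma_i\nabla J(\theta_i) \tag{3}$$
unless a step jumps over models that are unstable or have a higher cost.

## 3. CONVERGENCE OF THE ALGORITHM

This section shows that, for regular inputs, false minima are the only obstruction to be removed. The two lemmas deal with cancellations and with the stability boundary. Arguments of this kind are familiar in rational approximation [Baratchart et al., 1991].

**Lemma 1.** *Let $1\le r\le n$, $B'\in\mathcal P_{m-r}$ and $F'\in\mathcal S_{n-r}$. For a dense set of $D\in\mathcal S_r$, the cost of $(B'D,F'D)$ can be lowered by an arbitrarily small change of the numerator. Consequently, every local minimum of $J$ is a minimal pair.*

**Proof:** Let $E=G_0-B'/F'$. Then $\|E\|>0$ by (2), because $\theta_*$ is minimal. The function $g(D)=\langle E,1/(F'D)\rangle$ is real analytic on $\mathcal S_r$. Where it is nonzero, adding a small constant to the numerator lowers the cost.

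Suppose that $g$ vanishes on an open set, and hence everywhere. Taking $D=1-az$ and expanding in $a$ gives $\langle E,z^i/F'\rangle=0$ for all $i\ge0$. The Taylor series of $F'E$ converges uniformly on $\mathbb T$, so $\|E\|=0$, a contradiction.

Finally, every nonminimal model has the form $(B'D,F'D)$, and moving $D$ leaves its cost unchanged. ∎

**Lemma 2.** *Let the input be regular, $\theta_i\in\Gamma$ and $J(\theta_i)\to c<\infty$. Along a subsequence, $\theta_i\to(B'D,F'D)$, where $D$ has degree $r\ge0$ and all its zeros on $\mathbb T$, $B'\in\mathcal P_{m-r}$, $F'\in\mathcal S_{n-r}$, and*
$$\|G_0-B'/F'\|^2\le c .$$
*Moreover, $F_i=F_i'D_i$ with $F_i'\in\mathcal S_{n-r}$, $D_i\in\mathcal S_r$ and $F_i'\to F'$.*

**Proof:** The numerators are bounded, since $\|B_i\|\le2^n\|B_i/F_i\|$. Hence a subsequence converges to some $(B,F)\in\bar\Gamma$. Fatou's lemma gives $\|G_0-B/F\|^2\le c$. As $\Phi$ is bounded below, $B/F$ has no pole on $\mathbb T$. Thus the factor $D$ of $F$ that carries its zeros on $\mathbb T$ divides $B$. The last claim follows from the continuity of the zeros of $\tilde F_i$. ∎

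Algorithm (3) can stall at a saddle point or at the stability boundary, so we add a safeguard. Fix any $\rho>0$, however small, and compute two candidates at each iteration.

- The first is given by (3), with any $\gamma_i\ge0$ that preserves stability and does not increase $J$.
- For the second, draw a denominator uniformly from the ball of radius $\rho$ around $F_i$. If it is stable, fit its numerator by linear least squares.

The *safeguarded algorithm* keeps the candidate with the lower cost.

**Theorem 3.** *Let the input be regular. Then every trap contains a false minimum. If there is no false minimum, the safeguarded algorithm converges almost surely to $\theta_*$ from every initial condition in $\Gamma$.*

**Proof:** Let $\Omega$ be a trap at level $c'$, and apply Lemma 2 to a sequence in $\Omega$ whose cost tends to $c=\inf_\Omega J<c'$. For large $i$ the model $(B'D_i,F_i'D_i)$ has cost below $c'$. It has the same denominator as $\theta_i$, and $J$ is convex in the numerator, so it belongs to $\Omega$. Moving $F_i'$ to $F'$ along a segment keeps the model stable and the cost below $c'$. Hence $(B'D_i,F'D_i)\in\Omega$. This model attains the infimum and is a false minimum.

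For the second claim, let $V(F)=\min_BJ(B,F)$, a continuous function on $\mathcal S_n$. Consider the countably many balls of denominators with rational centre and radius. By the conditional Borel–Cantelli lemma, almost surely each such ball that lies inside the sampling ball infinitely often receives a sample. Fix a realization with this property, and suppose that $J(\theta_i)\downarrow c>0$.

Apply Lemma 2. There are stable $F$ arbitrarily close to $F'D$ with $V(F)<c$. For $r=0$ this holds because the limit is not a local minimum, and for $r\ge1$ it follows from Lemma 1. Thus $V<c$ on a rational ball that lies inside the sampling ball infinitely often. This ball receives a sample, and the cost drops below $c$, a contradiction. So $c=0$, and (2) completes the proof. ∎

## 4. EXPERIMENT DESIGN

The proposed input is white noise passed through a filter whose zeros cancel the known poles. The proof begins with a residue calculation in the manner of Åström and Söderström [1974]. The case $k=0$, with white or autoregressive input, is known [Söderström and Stoica, 1982, Leblond et al., 2002].

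**Theorem 4.** *Let $0\le k\le n$, $\ell=k-(n-m-1)\ge0$ and $C\in\mathcal S_k$. There is a $\delta>0$, depending only on $m$, $n$, $k$ and $C$, with the following property. Let*
$$\Phi=|C|^2/|A|^2,\qquad A\in\mathcal S_\ell , \tag{4}$$
*and let the system be compatible with some $F_a\in\mathcal S_k$ such that $|F_a-C|<\delta$. Then $\theta_*$ is the only minimal stationary point of $J$. There are no false minima and no traps, and the safeguarded algorithm converges almost surely from every point of $\Gamma$.*

**Proof:** Let $(B,F)$ be minimal and stationary. By (1),
$$\Big\langle \frac P{F^2},\frac R{FF_0}\Big\rangle=0\qquad\forall\,P\in\mathcal P_{m+n}. \tag{5}$$
On $\mathbb T$, the conjugate of $R/(FF_0)$ is $z^{n-m}\tilde R/(\tilde F\tilde F_0)$, and $\Phi=z^{\ell-k}C\tilde C/(A\tilde A)$. Since $n-m+\ell-k=1$, equation (5) becomes
$$\oint_{\mathbb T}\frac{C\tilde C\tilde R}{AF^2}\,\frac{P}{W}\,dz=0,\qquad W=\tilde A\tilde F\tilde F_0 .$$
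The polynomial $W$ has degree $m+n+1+k$ and all its zeros in $|z|<1$. Let $X$ be the polynomial of degree less than $\deg W$ with $XAF^2\equiv C\tilde C\tilde R \pmod W$. By Cauchy's theorem, $\oint XP/W\,dz=0$ for all $P\in\mathcal P_{m+n}$. Hence $X/W=O(z^{-m-n-2})$ at infinity, that is, $X\in\mathcal P_{k-1}$. Comparing degrees gives
$$XAF^2-Y\tilde A\tilde F\tilde F_0=C\tilde C\tilde R,\qquad X,Y\in\mathcal P_{k-1}. \tag{6}$$

Write $F_0=F_aF_b$ and consider the linear map
$$L(X,Y,Z)=XAF^2-Y\tilde A\tilde F\tilde F_a\tilde F_b-C\tilde CZ$$
from $\mathcal P_{k-1}\times\mathcal P_{k-1}\times\mathcal P_{m+n}$ to $\mathcal P_{2k+m+n}$. The two spaces have the same dimension. We claim that $L$ is injective when $F_a=C$, for all $(A,F,F_b)$ in the compact set $\bar{\mathcal S}_\ell\times\bar{\mathcal S}_n\times\bar{\mathcal S}_{n-k}$.

Indeed, if $L(X,Y,Z)=0$, then $\tilde C$ divides $XAF^2$. All $k$ zeros of $\tilde C$ lie in $|z|<1$, where $AF^2$ does not vanish, so $X=0$. Dividing by $\tilde C$ and reversing gives $\tilde YAFF_b=-\tilde C\tilde Z$. The same argument yields $Y=0$, and then $Z=0$.

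By compactness, $\det L\neq0$ on the same set whenever $|F_a-C|<\delta$, for some $\delta>0$. Then (6) forces $R=0$, so $\theta=\theta_*$. The remaining claims follow from Lemma 1 and Theorem 3. ∎

The tolerance $\delta$ does not depend on the numerator or on the unknown poles, however close these are to instability. The choice $A=1$ is always allowed. More generally, $A$ and a gain can be obtained from the Yule–Walker equations. The user may therefore prescribe the first $\ell+1$ covariances of $\Phi/|C|^2$, subject only to positive definiteness of their Toeplitz matrix. The same criterion, up to a constant, is obtained by prefiltering the data of a white noise experiment with $C/A$.

One further structure needs no prior knowledge. We include the short proof.

**Lemma 5.** [Nayeri, 1988]. *If $n=m+2$ and $\Phi=1$, there are no false minima.*

**Proof:** Now (5) reads $\oint z\tilde RP/(F^2\tilde F\tilde F_0)\,dz=0$ for $P\in\mathcal P_{2n-2}$. As above, $xF^2-y\tilde F\tilde F_0=z\tilde R$ with constants $x,y$. Let $f$ and $f_0$ be the coefficients of $z^n$ in $F$ and $F_0$. The coefficients of $z^0$ and $z^{2n}$ give $x=yff_0$ and $y=xf^2$. Stability implies $|f|,|f_0|<1$, so $x=y=0$ and $R=0$. Lemma 1 completes the proof. ∎

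## 5. LIMITS OF EXPERIMENT DESIGN

Given an input, we now construct a system for which it fails. The idea is to find a model whose coefficient $B(0)$ has the wrong sign, and which is better than every model with $B(0)=0$. We do this first for numerators of low degree. The degree is then raised by adding sharp resonances, each of which forces the model to use up as many zeros as poles.

### 5.1 Barriers

Let $\nu\le\mu$ be a conjugation invariant measure with infinite support. For $\theta_0=(B_0,F_0)$ and $\theta=(B,F)$ in $\bar\Gamma$, define
$$I(\theta_0,\theta)=\int_{\{FF_0\ne0\}}\Big|\frac{B_0}{F_0}-\frac BF\Big|^2d\nu,$$
$$h(\theta_0)=\inf\{I(\theta_0,\theta):\theta\in\bar\Gamma,\ B(0)=0\}.$$

By Fatou's lemma, $I$ is lower semicontinuous. If $\theta_0$ and $I$ stay bounded along a sequence, so does $B$. Otherwise, dividing both numerators by the norm of $B$ and passing to a limit would give a nonzero polynomial vanishing on an infinite set. It follows that $h$ is lower semicontinuous and that the infimum is attained when finite.

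**Definition 3.** A *barrier of type $(m,n)$* is a pair $\theta_0,\theta_1\in\Gamma$ such that
$$B_0(0)>0>B_1(0)\qquad\text{and}\qquad\|G_0-G_1\|^2<h(\theta_0).$$

A barrier produces a trap. Its defining conditions are open, so $\theta_0$ can be made minimal by perturbing $B_0$ alone. Take $\theta_*=\theta_0$. The set $\{J<h(\theta_0)\}$ contains $\theta_1$ and misses the hyperplane $B(0)=0$, which separates $\theta_1$ from $\theta_*$.

Call $\zeta\in\mathbb T$ *heavy* if $\nu(\{\zeta\})=0$ and $\int|z-\zeta|^{-2}d\nu=\infty$. If $I(\theta_0,\theta)$ is finite, then $B_0/F_0-B/F$ has no pole at a heavy point. With any $\zeta\in\mathbb T$ we associate
$$Q=1-\zeta z\quad(\zeta=\pm1),\qquad Q=(1-\zeta z)(1-\bar\zeta z)\quad(\zeta\ne\pm1),$$
and we write $Q_t(z)=Q(tz)$.

**Lemma 6.** *Let $\zeta$ be heavy and $r=\deg Q$. If $(\theta_0,\theta_1)$ is a barrier of type $(m,n)$, then there is a barrier of type $(m+r,n+r)$ whose first denominator is $F_0Q_t$, for some $t<1$.*

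**Proof:** For $t\in[1/2,1]$ and $i=0,1$, divide $F_i=Y_iQ_t+X_i$ with $\deg X_i<r$. For $\eta>0$ put
$$\theta_i^{\eta,t}=(B_iQ_t+\eta X_i,\ F_iQ_t).$$
Its transfer function is $G_i+\eta/Q_t-\eta Y_i/F_i$. The difference of the two transfer functions is therefore $G_0-G_1+O(\eta)$, uniformly on $\mathbb T$ and in $t$. The signs of the numerators at $0$ are unchanged for small $\eta$. We claim that
$$\liminf_{\eta\to0}h(\theta_0^{\eta,1})\ge h(\theta_0). \tag{7}$$

Suppose that the left side is a finite number $h'$, and take minimizers along a sequence $\eta\to0$ that realizes it. The transfer function of $\theta_0^{\eta,1}$ has a pole at $\zeta$, so the denominator of each minimizer vanishes there. A subsequence of the minimizers thus converges to a pair $(B,QF')$ with $F'\in\bar{\mathcal S}_n$, $B(0)=0$ and
$$I\big((B_0Q,F_0Q),(B,QF')\big)\le h'.$$
Since $G_0$ has no pole at $\zeta$, neither has $B/(QF')$. Hence $B=QB'$ with $B'\in\mathcal P_m$ and $B'(0)=0$. The zeros of $Q$ carry no $\nu$-mass, so $h'\ge I(\theta_0,(B',F'))\ge h(\theta_0)$. This proves (7).

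Now fix $\eta$ small, and then take $t<1$ close to $1$. By (7) and the lower semicontinuity of $h$, the pair $(\theta_0^{\eta,t},\theta_1^{\eta,t})$ is a barrier. ∎

### 5.2 The Number of Poles That Must Be Known

**Theorem 7.** *Let $0\le k\le n-m-2$, $n\ge m+3$ and $C\in\mathcal S_k$. Suppose that the absolutely continuous part $\Phi\,d\omega/2\pi$ of $\mu$ is nonzero. If $m$ is odd, suppose also that $\int\Phi(\omega)/\sin^2\omega\,d\omega=\infty$. Then some system compatible with $C$ has a trap.*

**Proof:** Let $\nu$ be the absolutely continuous part of $\mu$. By Lebesgue's differentiation theorem there is an $\omega_0\in(0,\pi)$ with $\Phi(\omega_0)>0$ at which the measure $|\mu-\Phi(\omega_0)d\omega/2\pi|$ has derivative zero. The point $\zeta=e^{j\omega_0}$ is heavy. For $\Re a>0$ and $\epsilon>0$ define
$$N_a(z)=(1-e^{-\epsilon a}\bar\zeta z)(1-e^{-\epsilon\bar a}\zeta z)\in\mathcal S_2 .$$
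For fixed $a,a'$ and fixed stable $C_1,C_2$, we claim that
$$\lim_{\epsilon\to0}\epsilon\Big\langle\frac1{N_aC_1},\frac1{N_{a'}C_2}\Big\rangle=\frac{2\Phi(\omega_0)}{|1-\zeta^2|^2}\,\Re\frac1{(a+\bar a')\,C_1(\zeta)\overline{C_2(\zeta)}}, \tag{8}$$
and that the same limit holds with $\nu$ in place of $\mu$.

The integrand, multiplied by $\epsilon$, is bounded by a constant times the sum of the Poisson kernels at $(1-\epsilon)\zeta$ and $(1-\epsilon)\bar\zeta$. The Poisson integral of a positive measure tends to zero radially at a point where its derivative is zero [Rudin, 1987, Ch. 11]. So both $\mu$ and $\nu$ may be replaced by $\Phi(\omega_0)d\omega/2\pi$. With $\lambda=e^{-\epsilon a}\bar\zeta$, partial fractions give, uniformly on $\mathbb T$,
$$\frac1{N_aC_1}=\frac{w}{1-\lambda z}+\frac{\bar w}{1-\bar\lambda z}+O(1),\qquad w\to\frac1{(1-\zeta^2)C_1(\zeta)} .$$
For the measure $d\omega/2\pi$, the inner product of $1/(1-\lambda z)$ and $1/(1-\lambda'z)$ is $1/(1-\lambda\bar\lambda')$. This yields (8).

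Choose $C_1\in\{1,\,1+z/2\}$ so that $C_1(\zeta)\overline{C(\zeta)}$ is not real. Then choose $a=1+j\tau$ so that $\Re\big[(a+1)C_1(\zeta)\overline{C(\zeta)}\big]<0$. Consider the models of type $(0,n-m)$
$$\theta_0=(1,\,N_1C),\qquad\theta_1=(-\beta,\,N_aC_1),\qquad\beta>0 .$$
For a constant numerator, $B(0)=0$ means $B=0$, so $h(\theta_0)=\int|G_0|^2d\nu$. By (8),
$$\epsilon\big(\|G_0-G_1\|^2-h(\theta_0)\big)\to-\alpha_1\beta+\alpha_2\beta^2$$
with $\alpha_1,\alpha_2>0$. Taking $\beta$ small, and then $\epsilon$ small, gives a barrier.

If $m$ is even, apply Lemma 6 at $\zeta$ a total of $m/2$ times. If $m$ is odd, then $1$ or $-1$ is heavy by assumption, and we apply it there $m$ times. The result is a barrier of type $(m,n)$ whose first denominator is $C$ times an element of $\mathcal S_{m+2}\subset\mathcal S_{n-k}$. ∎

The main result follows.

**Theorem 8.** *Let $0\le k\le n$ and $C\in\mathcal S_k$. There is a regular input for which no system compatible with $C$ has a false minimum if and only if*
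$$n\le m+2\qquad\text{or}\qquad k\ge n-m-1 .$$

**Proof:** Sufficiency is given by Theorem 4 and Lemma 5. If both inequalities fail, Theorem 7 applies to every regular input. The resulting trap contains a false minimum by Theorem 3. ∎

### 5.3 Multisines and Arbitrary Inputs

Experiment design often produces multisines, which Theorem 7 does not cover. They fail for another reason, and they do so even for structures where white noise succeeds.

**Theorem 9.** *Let $n\ge4$ and $C\in\mathcal S_{n-4}$. If the support of $\mu$ has an isolated point other than $\pm1$, then some system compatible with $C$ has a trap. In particular, this holds for every multisine.*

**Proof:** Let the point be $\zeta=e^{j\omega_0}$, with $0<\omega_0<\pi$. Choose $B_0$ so that $\bar\theta=(B_0,Q^2C)$ is minimal. For small $\epsilon>0$, the zeros of $Q_\pm=Q\pm\epsilon z$ lie on $\mathbb T$, at frequencies $\omega_\pm$ on opposite sides of $\omega_0$. Put
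$$\theta_\pm=(B_0,F_\pm),\qquad F_\pm(z)=Q_\pm(tz)^2C(z).$$
For $t=1$ the two transfer functions coincide at $\zeta$ and $\bar\zeta$, and they differ by $O(\epsilon)$ on the rest of the support. We can therefore choose $t=t(\epsilon)<1$, tending to $1$, so that
$$\|G_+-G_-\|<M\epsilon,\qquad F_+(\zeta)=\epsilon^2\zeta^2C(\zeta)(1+o(1)),$$
with $M$ independent of $\epsilon$. Take $\theta_*=\theta_+$ and $\Omega=\{J<M^2\epsilon^2\}$, so that $\theta_\pm\in\Omega$.

The following estimates are uniform over $\theta\in\Omega$ as $\epsilon\to0$. By (2), $\theta\to\bar\theta$. Since $\zeta$ is an atom, $G(\zeta)-G_+(\zeta)=O(\epsilon)$. Also $B(\zeta)\to B_0(\zeta)\ne0$ and $|G_+(\zeta)|\to\infty$. Hence $F(\zeta)=F_+(\zeta)(1+o(1))$.

The polynomial $F$ has exactly two zeros near $\zeta$. Write
$$F=(1-\lambda_1\bar\zeta z)(1-\lambda_2\bar\zeta z)\hat F,$$
where $|\lambda_i|<1$, $\lambda_i\to1$ and $\hat F(\zeta)\to(1-\zeta^2)^2C(\zeta)$. Evaluating at $\zeta$ gives
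$$(1-\lambda_1)(1-\lambda_2)=-\frac{\epsilon^2}{4\sin^2\omega_0}(1+o(1)).$$
If $\Im(\lambda_1+\lambda_2)=0$, the left side has real part $\Re(1-\lambda_1)\Re(1-\lambda_2)+(\Im\lambda_1)^2>0$, which is impossible for small $\epsilon$. Thus the continuous function $\Im(\lambda_1+\lambda_2)$ does not vanish on $\Omega$. At $\theta_\pm$ it equals $2t\sin(\omega_0-\omega_\pm)$, and these two values have opposite signs. So $\theta_-$ lies in a trap. ∎

When $n-m$ is larger, no assumption on the form of the spectrum is needed.

**Theorem 10.** *Let $n\ge m+5$ if $m$ is even, and $n\ge m+7$ if $m$ is odd. For every input there is a system with a trap.*

**Proof:** By Theorem 9 we may assume that the nonempty set $\Sigma=\operatorname{supp}\mu\setminus\{\pm1\}$ has no isolated points. Take $\nu=\mu$.

We first find a heavy point in $\Sigma$. The function $p(\zeta)=\int|z-\zeta|^{-2}d\mu$ is lower semicontinuous, so $\{p=\infty\}$ is a $G_\delta$ set. Repeated bisection of a closed arc of positive measure gives nested arcs of length $O(2^{-i})$ and measure at least a positive constant times $2^{-i}$. At their common point $p=\infty$. Hence $\{p=\infty\}$ is dense in $\Sigma$. There are only countably many atoms, so Baire's theorem gives a heavy point $\zeta\in\Sigma$.

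Let $m_0\in\{0,1\}$ have the parity of $m$, and put $n_0=n-m+m_0$ and $\kappa=m_0+1$. By Lemma 6 it suffices to find a barrier of type $(m_0,n_0)$.

Choose $\sigma>0$ so that $s=\sigma(1-z)/(1+z)$ maps $\{\zeta,\bar\zeta\}$ to $\{\pm j\}$. The unit disc is mapped to $\Re s>0$, and $z=0$ to $s=\sigma$. Multiplication by $(1+z)^r$ identifies polynomials in $s$ of degree at most $r$ with $\mathcal P_r$. Hurwitz polynomials of degree $r$ with positive coefficients then become positive multiples of elements of $\mathcal S_r$. Consider the following polynomials.

| $m_0$ | $b_0$ | $c_0$ | $b_1$ | $c_1$ | $b_0c_1-b_1c_0$ |
|---|---|---|---|---|---|
| 0 | $1$ | $1$ | $-1$ | $s^3+3s^2+s+2$ | $(s^2+1)(s+3)$ |
| 1 | $s+1$ | $s+3$ | $-2(s+2)$ | $12s^4+s^3+23s^2+s+1$ | $(s^2+1)^2(12s+13)$ |

In both rows $c_1$ is Hurwitz, by Routh's test. Fix a small $\epsilon>0$ and multiply $c_0$ by $(1+\epsilon s)^3$. Since $b_0(\pm j)\neq0$, divisibility of $b_0c_1-b_1c_0$ by $(s^2+1)^\kappa$ is restored by adding to $c_1$ a polynomial of degree less than $2\kappa$ and size $O(\epsilon)$. Then multiply both $c_i$ by the same power of $1+\epsilon s$, so that they have degree $r=n_0-2\kappa$. The assumption on $n$ makes this possible.

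Returning to the variable $z$ and normalizing, we obtain $B_i\in\mathcal P_{m_0}$ and $C_i\in\mathcal S_r$ with
$$B_0(0)>0>B_1(0),\qquad Q^\kappa\mid B_0C_1-B_1C_0 .$$

We claim that $h(B_0,Q^\kappa C_0)=\infty$. For $m_0=0$ this holds because $B_0/(QC_0)$ has a pole at $\zeta$. For $m_0=1$, suppose that $I$ is finite for some $(B,F)\in\bar\Gamma$ with $B(0)=0$. Then $B/F$ and $B_0/(Q^2C_0)$ have the same principal part at $\zeta$. It follows that $B$ is a nonzero multiple of $z$, that $F=Q^2\hat C$ with $\hat C(\zeta)\ne0$, and that $B/\hat C$ and $B_0/C_0$ have the same value and derivative at $\zeta$. In the variable $s$, equality of the logarithmic derivatives reads
$$\frac1{j-\sigma}-\frac{\hat c'(j)}{\hat c(j)}=\frac1{j+1}-\frac1{j+3}+O(\epsilon).$$
The polynomial $\hat c$ has no zeros in $\Re s>0$, so the left side has negative real part. The real part of the right side is $1/5+O(\epsilon)$. This contradiction proves the claim.

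Finally, replace $Q$ by $Q_t$ with $t<1$. As before, a correction of $C_1$ of size $O(1-t)$, followed by normalization, makes $Q_t^\kappa$ divide $B_0C_1-B_1C_0$. For the stable models $\theta_i=(B_i,Q_t^\kappa C_i)$, the difference $G_0-G_1$ then stays bounded on $\mathbb T$ as $t\to1$. By lower semicontinuity, $h(\theta_0)\to\infty$. Hence $(\theta_0,\theta_1)$ is a barrier for $t$ close to $1$. ∎

## 6. EXAMPLE

Consider the system used by Eckhard and Bazanella [2011],
$$G_0=\frac{0.003\,z^3}{(1-0.9z)(1-0.85z)(1-0.8z)} .$$
After removing the delay, $(m,n)=(0,3)$. This is the smallest structure for which Theorem 8 requires prior knowledge, namely two poles. If $\langle1/F,1/F_0\rangle<0$ for some stable $F$, then a small negative gain with denominator $F$ is better than every model with zero gain. In that case there is a trap.

### 6.1 White Noise and Multisines

For white noise and $F=(1-xz)^3$, the inner product equals $g''(x)/2$, where $g(x)=x^2/F_0(x)$. Here $g(-1)>0$ and $g''(-1)/g(-1)\approx-0.98$. The inner product is thus negative for $x$ slightly above $-1$, and white noise gives a false minimum.

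A persistently exciting multisine has a line at some $\zeta\ne\pm1$. For $F=N_aC_1$, with $N_a$ as in Section 5.2,
$$\epsilon\,\langle1/F,1/F_0\rangle\to2\mu(\{\zeta\})\,\Re\frac1{a(1-\zeta^2)C_1(\zeta)\overline{F_0(\zeta)}} .$$
This is negative for a suitable $C_1\in\{1,\,1+z/2\}$ and a suitable $a$. So every multisine leaves a trap for this system, even one designed with exact knowledge of it. This is consistent with guarantees that hold in a region around $\theta_*$.

### 6.2 Input That Cancels Two Poles

Let $v$ be white noise and take
$$u(t)=v(t)-1.7\,v(t-1)+0.72\,v(t-2).$$
This is (4) with $A=1$ and $C=(1-0.8z)(1-0.9z)$. By Theorem 4 there are no false minima and no traps. We check that this remains true when each of the three poles moves along the real axis by up to $0.02$.

Put $x_1=0.8$ and $x_2=0.9$. Evaluating (6) and its reversal at these points gives $X(x_i)=\phi_iY(x_i)$ and $\tilde Y(x_i)=\psi_i\tilde X(x_i)$, where
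$$\phi_i=\frac{\tilde F\tilde F_0}{F^2}(x_i),\qquad\psi_i=\frac{\tilde F^2}{FF_0}(x_i).$$
These four linear equations for $X,Y\in\mathcal P_1$ have a nonzero solution only if
$$(1-\phi_1\psi_1)(1-\phi_2\psi_2)=\frac{(1-x_1^2)(1-x_2^2)}{(1-x_1x_2)^2}\,(1-\phi_1\psi_2)(1-\phi_2\psi_1). \tag{9}$$
With $T=F_0/F$ and $\beta_i=|\tilde F_0(x_i)/F_0(x_i)|$, we have $|\phi_i\psi_l|\le\beta_i\,|T(x_i)/T(x_l)|$.

In the stated range, $\beta_1<0.007$, $\beta_2<0.013$ and $2\le F_0(x_1)/F_0(x_2)\le3$. Every stable cubic satisfies $(18/19)^3\le F(x_1)/F(x_2)\le8$. Both ratios of $T$ are therefore at most $4$. The left side of (9) exceeds $0.98$, while the right side is below $0.873\cdot1.028\cdot1.052<0.95$. Hence $X=Y=0$ and $R=0$, and the conclusions of Theorem 4 hold.

## 7. CONCLUSION

For inputs with a spectral density bounded away from zero, we have determined how many poles must be known to design an experiment without false minima. None is needed if $n\le m+2$, and exactly $n-m-1$ are needed otherwise. Cancelling those poles with zeros of the input spectrum gives global convergence of the safeguarded algorithm. When $n\ge m+7$, no input of any kind excludes traps for all systems.

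The results concern the asymptotic criterion, and finite records are not treated. For inputs outside the scope of Theorem 7, such as band-pass spectra when $m$ is odd, the exact number of poles required remains open.
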